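# Optimal Sparsifiers for Subadditive and k-Submodular Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many terms of a sum of nonnegative functions must be kept, after reweighting, to preserve all its values up to a factor $1\pm\epsilon$. The standard method samples terms by sensitivity and pays for a union bound over the domain. The known ways of avoiding this cost do not cover subadditive or $k$-submodular functions. We replace the union bound by a regularized Gaussian width, and show that every sum of length functions on a finite group $G$ has a sparsifier with $O(\epsilon^{-2}\log|G|)$ terms. This yields the optimal sizes $\Theta(n/\epsilon^2)$ for monotone subadditive functions on $n$ items and $\Theta(kn/\epsilon^2)$ for monotone $k$-submodular functions, where sensitivity sampling gives bounds quadratic in $n$. We also settle the non-monotone case. For every fixed $k\ge2$, the optimal size for nonnegative $k$-submodular functions is $\Theta(n^3/\epsilon^2)$. Thus the nearly quadratic bound recently proved for submodular functions already fails for bisubmodular functions.

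## 1 Introduction

Many objectives in learning and optimization have one term for each user, scenario or data point. The number of terms can far exceed the number of variables, which makes the objective expensive to store and evaluate. *Sparsification* replaces it by a short reweighted sum with nearly the same value everywhere. The subject began with graph cuts (Benczúr & Karger, 1996). It has since been extended to submodular sums (Rafiey & Yoshida, 2022) and to monotone $k$-submodular sums, in which each selected item receives one of $k$ types (Kudla & Živný, 2023).

The most widely applicable technique is sensitivity sampling. Each term is drawn in proportion to the largest share of the objective that it can account for. The analysis needs only a bound on the total of these shares.

This technique has two weaknesses. First, it takes a union bound over exponentially many inputs, which costs a factor $n$. The known remedies are specific to norms, ordinary submodular functions, or terms with only two values. Second, independent sampling loses a logarithmic factor even when the union bound is avoided, because it must collect every indispensable term. As a result, the optimal size has remained unknown for subadditive and $k$-submodular sums.

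Katz-Samuels et al. (2021) met the first difficulty in active classification. They replaced the union bound by a Gaussian width, and attained that width by chaining importance-weighted estimators whose regularization depends on the scale. We carry the Gaussian width over to sparsification. We also regularize the width itself and choose the weights by a linear program, which removes the second loss.

### 1.1 Preliminaries

Let $\mathcal X$ be a finite set, let $f_1,\dots,f_m:\mathcal X\to[0,\infty)$, and put $F=\sum_i f_i$. The letters $c,C$ denote positive universal constants that may change between lines.

**Problem. Sparsification of a sum:** Given $\epsilon\in(0,1)$, find $w\in[0,\infty)^m$ with as few nonzero entries as possible such that
$$\Big|\sum_i w_if_i(x)-F(x)\Big|\le\epsilon F(x)\qquad\text{for all }x\in\mathcal X.$$
We call $w$ an *$\epsilon$-sparsifier*. Its *size* is the number of nonzero entries.

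We consider three families of nonnegative functions.

- A *length* on a finite group $G$, with $|G|\ge2$, satisfies $f(1)=0$, $f(x^{-1})=f(x)$ and $f(xy)\le f(x)+f(y)$. The group need not be abelian.
- A *monotone subadditive* function on $2^{[n]}$ satisfies $f(\emptyset)=0$ and $f(S)\le f(S\cup T)\le f(S)+f(T)$.
- A *$k$-submodular* function on $\{0,1,\dots,k\}^n$ satisfies $f(x\sqcap y)+f(x\sqcup y)\le f(x)+f(y)$ (Huber & Kolmogorov, 2012). The operations act coordinatewise. Both return $0$ on two distinct nonzero labels. Otherwise $\sqcap$ is the minimum and $\sqcup$ the maximum. The function is *monotone* if always $f(x\sqcap y)\le f(y)$. The case $k=1$ is submodularity and $k=2$ is bisubmodularity.

**Remark 1.** A monotone subadditive function is a length on $\mathbb F_2^n$. After a fixed embedding of its domain, a monotone $k$-submodular function is the restriction of a length on $\mathbb F_2^{kn+1}$. See Appendix A.

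### 1.2 Main contributions

- We introduce a regularized Gaussian width and prove that it is $O(\log|G|)$ for every family of lengths on $G$.
- We give an elimination algorithm that converts this bound into a sparsifier of size $O(\epsilon^{-2}\log|G|)$. The size does not depend on $m$ or on the range of the functions. The algorithm solves linear programs with a constraint for each element of $G$, so it is not polynomial in $n$.
- We determine the optimal size, up to a universal constant, for monotone subadditive and monotone $k$-submodular sums.
- We prove matching cubic bounds for non-monotone $k$-submodular sums, for every fixed $k\ge2$.

## 2 Experimental Design for Sparsification

Suppose we draw $I_1,\dots,I_t$ from a distribution $\lambda$ on $[m]$ and estimate $F(x)$ by $\frac1t\sum_s f_{I_s}(x)/\lambda_{I_s}$. With the convention $0/0=0$, the best possible bound on the relative contribution of one draw is
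$$\psi^*=\inf_\lambda\max_{i,x}\frac{f_i(x)}{\lambda_iF(x)}=\sum_i\max_x\frac{f_i(x)}{F(x)}.$$
This is the total sensitivity. Chernoff's inequality and a union bound give a sparsifier of size
$$O\big(\epsilon^{-2}\psi^*\log(2|\mathcal X|)\big).\tag{1}$$

### 2.1 Regularizing the Gaussian Width

The approach of Katz-Samuels et al. (2021) suggests choosing $\lambda$ to minimize
$$\Big(\mathbb E\max_x\sum_i\frac{\zeta_if_i(x)}{\sqrt{\lambda_i}\,F(x)}\Big)^2,\qquad\zeta\sim N(0,I_m).$$
This quantity accounts for correlations between inputs, but it can still be too large. For the $n$ functions $f_i(S)=\mathbf 1\{i\in S\}$, its minimum has order $n\log n$.

We therefore limit the influence of each term. For $\mu\in[0,\infty)^{\mathcal X}$, write $f_i(\mu)=\sum_x\mu(x)f_i(x)$ and $F(\mu)=\sum_if_i(\mu)$. Define
$$r_i(\mu)=\frac{f_i(\mu)}{1+f_i(\mu)},\qquad\mathcal M=\{\mu:F(\mu)\le m\},$$
and define the *ridge width*
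$$\gamma=\frac1m\Big(\mathbb E\sup_{\mu\in\mathcal M}\langle\zeta,r(\mu)\rangle\Big)^2.$$
Without the denominator $1+f_i(\mu)$, this is essentially the preceding objective at uniform $\lambda$.

**Theorem 1.** *If $f_1,\dots,f_m$ are lengths on a finite group $G$, then $\gamma\le C\log|G|$.*

**Main takeaway:** Section 3 shows that a constant fraction of the terms can be removed at relative error $O(\sqrt{\gamma/m})$. Reweighted lengths are again lengths, so this step can be repeated until $O(\epsilon^{-2}\log|G|)$ terms remain.

### 2.2 Comparison with Sensitivity Sampling

Kenneth & Krauthgamer (2024) bound the total sensitivity of submodular sums using single items in the monotone case and pairs in general. Their arguments adapt to our families and give the best bounds we know from earlier methods. The table omits the common factor $\epsilon^{-2}$ and takes $k\ge2$.

| Terms | Bound from (1) | This paper |
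|---|---|---|
| Monotone subadditive | $O(n^2)$ | $\Theta(n)$ |
| Monotone $k$-submodular | $O(kn^2\log k)$ | $\Theta(kn)$ |
| $k$-submodular, $k$ fixed | $O(n^3)$ | $\Theta(n^3)$ |

The union bound thus wastes a factor $n$ in the monotone cases and only a constant in the last case.

## 3 Elimination Algorithm

Algorithm 1 works in rounds. In each round it moves the weights as far as possible in a random direction, subject to nearly preserving every value of the current sum. Terms whose weights reach zero are discarded.

> **Algorithm 1.** Input: lengths $f_1,\dots,f_m$ on $G$ and accuracy $\epsilon$.
>
> Set $w\leftarrow(1,\dots,1)$. While $E=\operatorname{supp}(w)$ has more than $C_2\epsilon^{-2}\log|G|$ elements:
>
> 1. Set $\eta\leftarrow C_1\sqrt{\log|G|/|E|}$.
> 2. Draw $\sigma\in\{\pm1\}^E$ uniformly and solve
> $$\max_{z\in[-1,1]^E}\langle\sigma,z\rangle\quad\text{subject to}\quad\Big|\sum_{i\in E}z_iw_if_i(x)\Big|\le\eta\sum_{i\in E}w_if_i(x)\ \text{ for all }x.\tag{2}$$
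> Repeat this step until at least $|E|/100$ entries of $z$ are $\pm1$.
> 3. Replace $z$ by $-z$ if necessary, so that at least $|E|/200$ entries are $-1$.
> 4. Set $w_i\leftarrow(1+z_i)w_i$ for $i\in E$.
>
> Return $w$.

The next proposition connects (2) to the ridge width. It holds for arbitrary nonnegative functions.

**Proposition 1.** *Let $m\ge100$, $E=[m]$ and $w=(1,\dots,1)$. If $\eta>C\sqrt{\gamma/m}$, then for at least half of all $\sigma$, every optimal solution of (2) has at least $m/100$ entries in $\{\pm1\}$.*

Together with Theorem 1, it gives our main upper bound.

**Theorem 2.** *For suitable universal constants $C_1,C_2$, Algorithm 1 terminates almost surely and returns an $\epsilon$-sparsifier of size $O(\epsilon^{-2}\log|G|)$.*

**Corollary 1.** *Every sum of monotone subadditive functions on $n$ items has an $\epsilon$-sparsifier of size $O(n/\epsilon^2)$. This is optimal up to a constant for $n^{-1/2}\le\epsilon\le1/400$.*

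**Remark 2.** Let $M$ be a matrix over $\mathbb F_2$ with blocks $M_{uv}$ indexed by $u,v\in[n]$. The map $Y\mapsto\operatorname{rank}(Y_{uv}M_{uv})_{u,v}$ is a length on $\mathbb F_2^{n\times n}$. Taking $Y$ to be the indicator of $S\times S^c$ shows that sums of cut-rank functions $S\mapsto\operatorname{rank}M[S,S^c]$ have sparsifiers of size $O(n^2/\epsilon^2)$. This verifies Conjecture 1.14 of Kenneth & Krauthgamer (2024) for these functions.

### 3.1 Discussion of Theorem 1

We approximate the vectors $r(\mu)$ by random estimators. Let group elements arrive over time at rates $\mu$, and give an element arriving at time $t$ the importance weight $1/t$. A bounded function of the largest weighted value of $f_i$ is an unbiased estimator of $r_i(\mu)$.

At resolution $Q$, we split each doubling of time into $Q$ intervals and keep only a few products of the arrivals in each interval. By the triangle inequality, these products determine the estimator up to root mean square error $O(Q^{-2/3})$. The lists of products themselves form a group. Shifting a list forward in time shrinks its weighted length and forgets only the last interval. This gives a doubling inequality, and hence a net whose log-cardinality is $O(Q\log^2Q\cdot\log|G|)$, however many time scales are present. The chaining sum converges because $2/3>1/2$.

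## 4 Sums of k-Submodular Functions

Let $s_k(n,\epsilon)$ be the least $s$ such that every sum of nonnegative $k$-submodular functions of $n$ variables has an $\epsilon$-sparsifier of size at most $s$. Define $s_k^{\rm mon}(n,\epsilon)$ in the same way for monotone terms.

**Theorem 3.** *For $k\ge2$ and $n^{-1/2}\le\epsilon\le1/400$,*
$$c\,\frac{kn}{\epsilon^2}\le s_k^{\rm mon}(n,\epsilon)\le C\,\frac{kn}{\epsilon^2},\qquad c\,\frac{n^3}{\epsilon^2}\le s_k(n,\epsilon)\le Ck^2\log k\cdot\frac{n^3}{\epsilon^2}.$$
*The upper bounds hold for every $\epsilon\in(0,1)$.*

Bao et al. (2026) proved $s_1(n,\epsilon)=\widetilde O(n^2/\epsilon^2)$. The exponent therefore jumps between $k=1$ and $k=2$.

The cubic lower bound uses a function of five variables, three of which act as a switch. When all three are on, the function is a constant plus a coverage function of the other two. When at most one is on, it vanishes. There are $\Omega(n^2)$ triples that pairwise share at most one variable. Each triple controls its own copy of an instance that requires $\Omega(n/\epsilon^2)$ terms.

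## 5 Related Work and Discussion

**Sparsification of set functions.** Rafiey & Yoshida (2022) studied submodular sums, and Kudla & Živný (2023) gave an efficient algorithm for monotone $k$-submodular sums of low curvature. Their size bounds contain the number of extreme points of a polytope, which can be exponential. Kenneth & Krauthgamer (2024) obtained $O(n^3/\epsilon^2)$ for submodular sums and $O(n^2/\epsilon^2)$ for monotone ones. They asked which families admit nearly linear or nearly quadratic size, and conjectured $O(n^2/\epsilon^2)$ for all submodular sums. Bao et al. (2026) proved this up to a logarithmic factor. We do not remove that factor in general.

**Norms and codes.** Jambulapati et al. (2023) gave nearly linear sparsifiers for sums of norms, including symmetric submodular functions. A subadditive function need not be the restriction of a norm to $\{0,1\}^n$, so their theorem does not give Corollary 1, even up to logarithms. Khanna et al. (2024) treat linear codes, and Brakensiek & Guruswami (2025) treat arbitrary two-valued terms. Batson et al. (2012) obtained linear size for graphs, and Reis & Rothvoss (2020) reproved it by repeated partial coloring. Two recent preprints, cited here from memory, combine partial coloring with volume estimates for $\ell_1$ sums (Reis & Rothvoss, 2026) and abelian Cayley graphs (Basu et al., 2026). We claim no novelty for the special cases of Theorem 2 that come from norms or codes.

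**Estimation and sketching.** The Gaussian width follows Katz-Samuels et al. (2021), and our ridge shrinkage and use of a different estimator at each level of a chain resemble theirs. Our estimator also uses exponential ranks (Cohen, 1997), precision sampling (Andoni et al., 2011) and medians of hashed buckets (Charikar et al., 2002). Finding a partial coloring with a random linear objective is due to Eldan & Singh (2018). Lemma 4 is a variant of known lower bounds for graph cuts (Andoni et al., 2016). The link between symmetric exchange and bisubmodularity used in Lemma 5 is classical (Bouchet, 1987; Chandrasekaran & Kabadi, 1988).

Two questions remain. One is the exact dependence of $s_k(n,\epsilon)$ on $k$. The other is whether the linear bounds can be attained with polynomially many value queries.

## A Reduction to Lengths

*Proof of Remark 1.* Identify $2^{[n]}$ with $\mathbb F_2^n$. If $f$ is monotone subadditive, then $f(S\triangle T)\le f(S\cup T)\le f(S)+f(T)$. Every element is its own inverse, so $f$ is a length.

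Now let $f$ be nonnegative and $k$-submodular. Nonnegativity gives
$$\max\{f(x\sqcap y),\,f(x\sqcup y)\}\le f(x)+f(y).\tag{3}$$
Suppose that $f$ is also monotone. Map $x$ to the set $\iota(x)=\{*\}\cup\{(j,x_j):x_j\ne0\}$. For $S\subseteq\{*\}\cup([n]\times[k])$, define
$$\bar f(S)=\min\Big\{\sum_tf(y^t):S\subseteq\bigcup_t\iota(y^t)\Big\},$$
where the empty cover costs zero. This function is monotone subadditive, and $\bar f(\iota(x))\le f(x)$.

Any cover of $\iota(x)$ is nonempty and satisfies $x=\bigsqcup_t(x\sqcap y^t)$. By (3) and monotonicity, $f(x)\le\sum_tf(x\sqcap y^t)\le\sum_tf(y^t)$. Hence $\bar f(\iota(x))=f(x)$. ∎

## B Proof of Theorem 1

The set $r(\mathcal M)\subseteq[0,1]^m$ is separable. By monotone convergence, it suffices to bound the expected supremum over an arbitrary finite set $\mathcal M_0\subseteq\mathcal M$ containing $0$.

### Step 1: An unbiased estimator

Fix $\mu\in\mathcal M_0$. Let $\Pi$ be a Poisson process on $(0,\infty)\times G$ with intensity $dt\otimes\mu$. For a length $f$, set $a=f(\mu)$ and
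$$X=\sup_{(t,x)\in\Pi}\frac{f(x)}t,$$
with $\sup\emptyset=0$. The number of points with $f(x)/t>s$ is Poisson with mean $a/s$. Therefore, if $a>0$, the supremum is almost surely attained and $a/X$ is a standard exponential variable. If $a=0$, then $X=0$ almost surely.

Let $\phi(s)=e^{-1/s}$ for $s>0$, and $\phi(0)=0$. In both cases,
$$\mathbb E\phi(X)=\frac a{1+a}.\tag{4}$$
We have $0\le\phi\le1$, $0\le\phi'\le1$ and $s\phi'(s)\le1$. Consequently, for $s>0$ and $s'\ge0$,
$$|\phi(s')-\phi(s)|\le\frac{2|s'-s|}s.\tag{5}$$
This is immediate if $|s'-s|\ge s/2$. Otherwise $\phi'\le2/s$ between $s$ and $s'$.

A subscript $i$ will indicate that $f=f_i$. By (4), the vector $U=(\phi(X_i))_{i\le m}$ has mean $r(\mu)$.

### Step 2: Two arrivals dominate each interval

Fix a level $\ell\ge1$. Set $Q=2^\ell$, $\beta=2^{1/Q}$ and $I_j=(\beta^{j-1},\beta^j]$ for $j\in\mathbb Z$. Since $1-1/\beta\le1/Q$, we have $|I_j|\le\beta^j/Q$.

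Give each point $(t,x)$ with $t\in I_j$ the value $\beta^{-j}f(x)$. Sort the values in $I_j$ as $v_{j,1}\ge v_{j,2}\ge\cdots$, breaking ties by time and padding with zeros. Put
$$R_j=\sum_{p\ge3}v_{j,p},\qquad R=\sup_jR_j.$$

**Lemma 1.** *If $a>0$, then $\mathbb P(R>sa)\le216\,Q^{-2}s^{-3}$ for all $s>0$. In particular, $\|R/a\|_{L^{5/2}}\le CQ^{-2/3}$.*

*Proof.* Rescale $f$ so that $a=1$, and let $\theta=s/3$. The claimed bound is $8Q^{-2}\theta^{-3}$. It exceeds one when $\theta<2/Q$, so assume $\theta\ge2/Q$. Let $\Sigma_j=\sum_pv_{j,p}$ and $\pi_j=\mathbb P(\Sigma_j\ge\theta)$.

Scan $I_j$ in time order, closing a block of points as soon as its values sum to at least $\theta$. If at most two blocks are closed, deleting the last point of each closed block leaves total value less than $3\theta$. Thus $R_j>3\theta$ requires three closed blocks. By the strong Markov property,
$$\mathbb P(R_j>3\theta)\le\pi_j^3.$$

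Since $\mathbb E\Sigma_j\le1/Q$, Markov's inequality gives $\pi_j\le1/(Q\theta)$. To sum over $j$, let $\Sigma_j'=\sum_p\min\{v_{j,p},\theta\}$. Then $\Sigma_j\ge\theta$ implies $\Sigma_j'\ge\theta$, and $\mathbb E\Sigma_j'\le\theta/2$. Chebyshev's inequality and the variance formula for Poisson sums give
$$\sum_j\pi_j\le\frac4{\theta^2}\sum_j\operatorname{Var}\Sigma_j'\le\frac4{\theta^2}\sum_x\mu(x)\int_0^\infty\min\{f(x)/t,\theta\}^2\,dt=\frac8\theta,$$
because the integral equals $2\theta f(x)$. Hence $\sum_j\pi_j^3\le8Q^{-2}\theta^{-3}$. Integrating this tail proves the moment bound. ∎

### Step 3: The estimator at level ℓ

Choose $J$ so large that, for every $\mu\in\mathcal M_0$ and every $i$ with $f_i(\mu)>0$, the supremum $X_i$ is attained in $\bigcup_{|j|\le J}I_j$ with probability at least $1-Q^{-2}$.

Let $L=24\ell+1$. Give every point of $\Pi$ a list of $L$ independent uniform colors from $[4]$. For $|j|\le J$, $h\in[L]$ and $b\in[4]$, let $Y_{j,h,b}$ be the product, in time order, of the elements arriving in $I_j$ whose $h$-th color is $b$. Empty products equal the identity. Thus $Y$ belongs to the finite group
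$$\Gamma=G^{\{-J,\dots,J\}\times[L]\times[4]}.$$
For $y\in\Gamma$, define
$$\widehat X(y)=\max_{|j|\le J}\ \beta^{-j}\operatorname*{median}_{h\in[L]}\ \max_{b\in[4]}f(y_{j,h,b}).$$

**Lemma 2.** *For each $i$, $\ \mathbb E\big|\phi(\widehat X_i(Y))-\phi(X_i)\big|^2\le CQ^{-4/3}$.*

*Proof.* Drop the index $i$. If $a=0$, both terms vanish, so assume $a>0$.

For group elements $u,x,u'$, the length axioms give $|f(uxu')-f(x)|\le f(u)+f(u')$. Therefore, for every $j$ and $h$,
$$\Big|\beta^{-j}\max_bf(Y_{j,h,b})-v_{j,1}\Big|\le v_{j,2}+R_j.$$
The right side improves to $R_j$ unless the two largest points of $I_j$ have the same $h$-th color.

Call $j$ *bad* if such a collision occurs for at least half of the indices $h$. Given $\Pi$, the collisions are independent and each has probability at most $1/4$. By Hoeffding's inequality, $j$ is bad with conditional probability at most $e^{-L/8}\le Q^{-4}$.

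The expected number of $j$ with $v_{j,1}>a/Q$ is at most $Q$, by Step 1. So, with probability at least $1-Q^{-3}$, every bad $j$ has $v_{j,2}\le a/Q$. On this event,
$$\Big|\widehat X(Y)-\max_{|j|\le J}v_{j,1}\Big|\le R+\frac aQ.$$
By the choice of $J$, the maximum on the left lies in $[X/\beta,X]$ with probability at least $1-Q^{-2}$. Thus, outside an event of probability at most $2Q^{-2}$, inequality (5) gives
$$\big|\phi(\widehat X(Y))-\phi(X)\big|\le\frac2Q+2\Big(\frac Ra+\frac1Q\Big)\frac aX.$$
Apply Hölder's inequality with $\frac12=\frac25+\frac1{10}$. By Lemma 1 and the exponential law of $a/X$, the right side has $L^2$ norm at most $CQ^{-2/3}$. On the exceptional event the difference is at most one. ∎

### Step 4: Rounding to a small set

For $y\in\Gamma$, define
$$M_i(y)=\max_{j,h,b}\beta^{-j}f_i(y_{j,h,b}),\qquad\Lambda(y)=\sum_i\sqrt{M_i(y)}.$$
Maxima, sums and square roots of lengths are lengths. Hence $M_i$ and $\Lambda$ are lengths on $\Gamma$.

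**Lemma 3.** *There is a set $\mathcal P\subseteq\Gamma$ with $\log|\mathcal P|\le C\ell^22^\ell\log|G|$ such that every $y$ with $\Lambda(y)\le Q^2m$ satisfies $\Lambda(p^{-1}y)\le Q^{-2}m$ for some $p\in\mathcal P$.*

*Proof.* Let $B(\rho)=\{y:\Lambda(y)\le\rho\}$. Map $y$ to $y'$ by setting $y'_{j,h,b}=y_{j-1,h,b}$ for $j>-J$, and $y'_{-J,h,b}=1$. This map is at most $|G|^{4L}$-to-one, and $\Lambda(y')\le\beta^{-1/2}\Lambda(y)$. Applying it $2Q$ times gives
$$|B(\rho)|\le|G|^{8LQ}\,|B(\rho/2)|.\tag{6}$$

Let $\mathcal P$ be a maximal subset of $B(Q^2m)$ in which distinct $p,p'$ satisfy $\Lambda(p^{-1}p')>Q^{-2}m$. Maximality gives the covering property. The translates $pB(Q^{-2}m/2)$ are disjoint and lie in $B(2Q^2m)$. The ratio of these two radii is $2^{4\ell+2}$, so (6) yields $|\mathcal P|\le|G|^{8LQ(4\ell+2)}$. ∎

The triangle inequality gives $M_i(Y)\le2X_i+R_i$, where $R_i$ denotes the variable $R$ for $f_i$. Step 1 and Lemma 1 then give $\mathbb E\sqrt{M_i(Y)}\le C\sqrt{f_i(\mu)}$. Since $F(\mu)\le m$, Cauchy–Schwarz yields $\mathbb E\Lambda(Y)\le Cm$.

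If $\Lambda(Y)\le Q^2m$, choose $p\in\mathcal P$ as in Lemma 3. Otherwise choose $p\in\mathcal P$ arbitrarily; this happens with probability at most $CQ^{-2}$. Define
$$U_\ell=\big(\phi(\widehat X_i(p))\big)_{i\le m}.$$
This vector lies in a set $\mathcal T_\ell$ with at most $|\mathcal P|$ elements, and $\mathcal T_\ell$ is the same for all $\mu\in\mathcal M_0$.

Maxima and medians are $1$-Lipschitz in the maximum norm. Hence $|\widehat X_i(p)-\widehat X_i(Y)|\le M_i(p^{-1}Y)$. When $\Lambda(Y)\le Q^2m$, it follows that
$$\sum_i\big|\phi(\widehat X_i(p))-\phi(\widehat X_i(Y))\big|^2\le\sum_i\min\{1,M_i(p^{-1}Y)\}^2\le\Lambda(p^{-1}Y)\le Q^{-2}m.$$
Together with Lemma 2, this proves
$$\mathbb E\|U_\ell-U\|_2^2\le Cm\,2^{-4\ell/3}.\tag{7}$$

### Step 5: Chaining

Use the same process $\Pi$ at every level. Set $U_0=0$ and $\mathcal T_0=\{0\}$, so that (7) also holds for $\ell=0$. Then
$$r(\mu)=\sum_{\ell\ge1}\mathbb E[U_\ell-U_{\ell-1}],\qquad\mathbb E\|U_\ell-U_{\ell-1}\|_2\le C\sqrt m\,2^{-2\ell/3}.$$
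Let $Z_\ell$ be the maximum of $|\langle\zeta,u-u'\rangle|/\|u-u'\|_2$ over $u\in\mathcal T_\ell$ and $u'\in\mathcal T_{\ell-1}$. For every fixed $\zeta$ and every $\mu\in\mathcal M_0$,
$$\langle\zeta,r(\mu)\rangle\le C\sqrt m\sum_{\ell\ge1}2^{-2\ell/3}Z_\ell.$$
The expected maximum of $N$ absolute standard Gaussians is at most $\sqrt{2\log(2N)}$. Lemma 3 therefore gives $\mathbb EZ_\ell\le C\ell2^{\ell/2}\sqrt{\log|G|}$. We conclude that
$$\mathbb E\max_{\mu\in\mathcal M_0}\langle\zeta,r(\mu)\rangle\le C\sqrt{m\log|G|}\sum_{\ell\ge1}\ell\,2^{-\ell/6}\le C\sqrt{m\log|G|}.\qquad∎$$

## C Analysis of the Elimination Algorithm

We use Sudakov's inequality (Vershynin, 2018, Section 7.4). It states that if $N$ vectors $d$ have pairwise Euclidean distances at least $\Delta$, then $\mathbb E\max_d\langle\zeta,d\rangle\ge c\Delta\sqrt{\log N}$.

*Proof of Proposition 1.* Call $\sigma$ *bad* if some optimal $z$ has fewer than $m/100$ entries in $\{\pm1\}$.

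**Step 1: A bad sign vector is encoded by two measures.** The program is feasible and bounded. Duality and complementary slackness give $\nu^+,\nu^-\in[0,\infty)^{\mathcal X}$ and $\alpha\in\mathbb R^m$ such that
$$\sigma_i=f_i(\nu^+)-f_i(\nu^-)+\alpha_i,\qquad\eta F(\nu^++\nu^-)+\|\alpha\|_1=\langle\sigma,z\rangle\le m,$$
and $\alpha_i=0$ whenever $|z_i|<1$. Put $\mu^\pm=\eta\nu^\pm$. Then $F(\mu^++\mu^-)\le m$, so both measures lie in $\mathcal M$.

Call $i$ *regular* if $|z_i|<1$ and $f_i(\mu^++\mu^-)\le100$. At most $m/50$ indices are not regular. Define $d(\sigma)=r(\mu^+)-r(\mu^-)$. For regular $i$,
$$\sigma_id_i(\sigma)=\frac{\eta}{(1+f_i(\mu^+))(1+f_i(\mu^-))}\ge\frac\eta{51^2}.\tag{8}$$

**Step 2: Few sign vectors can be encoded.** Suppose more than half of all $\sigma$ are bad. A Hamming ball of radius $m/4$ contains at most $e^{-m/8}2^m$ points. A greedy choice therefore gives at least $e^{m/8}/2\ge e^{m/16}$ bad vectors at pairwise Hamming distance greater than $m/4$.

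Any two of them differ in at least $m/4-m/25\ge m/5$ indices that are regular for both. By (8), their vectors $d(\sigma)$ are at distance at least $c\eta\sqrt m$. Sudakov's inequality and the symmetry of $\zeta$ give
$$c\eta m\le\mathbb E\max_\sigma\langle\zeta,d(\sigma)\rangle\le2\sqrt{m\gamma}.$$
This contradicts $\eta>C\sqrt{\gamma/m}$ when $C$ is large. ∎

*Proof of Theorem 2.* In each round, the functions $w_if_i$ with $i\in E$ are lengths. Choose $C_1$ large enough to apply Theorem 1 and Proposition 1 to them, and $C_2$ large enough that $|E|\ge100$ in every round. Each attempt in step 2 of the algorithm then succeeds with probability at least $1/2$.

A round keeps the weights nonnegative and multiplies $|E|$ by at most $199/200$. It multiplies each value of the current sum by a factor in $[1-\eta,1+\eta]$. The algorithm thus terminates almost surely with the claimed size.

Let $\eta_t$ be the value of $\eta$ in round $t$. Summing backwards from the last round,
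$$\sum_t\eta_t\le\frac{C_1\epsilon}{\sqrt{C_2}}\sum_{s\ge0}\Big(\frac{199}{200}\Big)^{s/2}\le\frac\epsilon2$$
for large $C_2$. The total factor lies in $[1-\epsilon/2,\,e^{\epsilon/2}]\subseteq[1-\epsilon,\,1+\epsilon]$. ∎

## D Upper Bounds in Corollary 1 and Theorem 3

The monotone bounds follow from Theorem 2 and Remark 1.

For the non-monotone bound, we adapt the pairwise argument of Kenneth & Krauthgamer (2024). A *pattern* prescribes the labels of an ordered pair of coordinates, which may coincide. There are at most $(k+1)^2n^2$ consistent patterns. For such a pattern $P$, let $c_i(P)$ be the minimum of $f_i$ over the points that match $P$.

Fix $x$, and let $P_{jj'}$ be its pattern on coordinates $j,j'$. Choose $y^{jj'}$ attaining $c_i(P_{jj'})$, and put $y^j=y^{j1}\sqcap\dots\sqcap y^{jn}$. Then $y^j_j=x_j$ and $y^j_{j'}\in\{0,x_{j'}\}$ for all $j'$. Hence $x=y^1\sqcup\dots\sqcup y^n$, and (3) gives
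$$f_i(x)\le\sum_{j,j'}c_i(P_{jj'}).$$
Also $F(x)\ge\sum_{i'}c_{i'}(P_{jj'})$ for each $j,j'$. Therefore
$$\max_x\frac{f_i(x)}{F(x)}\le\sum_P\frac{c_i(P)}{\sum_{i'}c_{i'}(P)}.$$
Summing over $i$ gives $\psi^*\le(k+1)^2n^2$. Now apply (1) with $|\mathcal X|=(k+1)^n$. ∎

## E Lower Bounds in Corollary 1 and Theorem 3

### E.1 Technical Lemmas

Let $V,V'$ be disjoint sets of size $N$. For $p\in V$, $q\in V'$ and $S\subseteq V\cup V'$, put $h_{pq}(S)=\mathbf 1\{p\in S\text{ or }q\in S\}$.

**Lemma 4.** *Let $b\in\{0,2\}$ and $\epsilon\le1/400$. Every $\epsilon$-sparsifier of the $N^2$ functions $b+h_{pq}$ has size at least $cN\min\{N,\epsilon^{-2}\}$.*

*Proof.* Let $\mathcal E(S)=\sum_{p,q}(w_{pq}-1)(b+h_{pq}(S))$, so that $|\mathcal E(S)|\le3\epsilon N^2$. For $P\subseteq V$ and $P'\subseteq V'$,
$$\Big|\sum_{p\in P,\,q\in P'}(w_{pq}-1)\Big|=\big|\mathcal E(P)+\mathcal E(P')-\mathcal E(P\cup P')-\mathcal E(\emptyset)\big|\le12\epsilon N^2.$$
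Splitting rows and columns by sign gives, for every $\xi\in\{\pm1\}^{V'}$,
$$\sum_p\Big|\sum_q(w_{pq}-1)\xi_q\Big|\le48\epsilon N^2.$$
Taking $\xi=\mathbf 1$ shows that at most $96\epsilon N\le N/4$ rows $w_p$ have sum below $N/2$.

Next average over uniform $\xi$. Khintchine's inequality $\mathbb E|\langle u,\xi\rangle|\ge\|u\|_2/\sqrt2$ gives $\sum_p\|w_p-\mathbf 1\|_2\le68\epsilon N^2$. Hence at most $N/4$ rows have $\|w_p-\mathbf 1\|_2>272\epsilon N$.

At least $N/2$ rows remain. If such a row has $d_p$ nonzero entries, Cauchy–Schwarz gives
$$\frac N{2\sqrt{d_p}}\le\|w_p\|_2\le272\epsilon N+\sqrt N.$$
Thus $d_p\ge c\min\{N,\epsilon^{-2}\}$. ∎

We now build the switch. Let $\tau$ be a set of three coordinates, and let $p,q$ be two further coordinates. Let $\mathcal A$ consist of the sets $A\subseteq\tau\cup\{p,q\}$ such that either

- $|A\cap\tau|\in\{0,2\}$, or
- $\tau\subseteq A$ and $A\cap\{p,q\}\ne\emptyset$.

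Set $\chi(0)=0$, $\chi(1)=-1$ and $\chi(a)=1$ for $2\le a\le k$. Define
$$g_{\tau,p,q}(x)=\max_{A\in\mathcal A}\sum_{j\in A}\chi(x_j).$$

**Lemma 5.** *The function $g=g_{\tau,p,q}$ is nonnegative and $k$-submodular.*

*Proof.* It is nonnegative because $\emptyset\in\mathcal A$.

**Step 1: Symmetric exchange.** Let $A,A'\in\mathcal A$ and $i\in A\triangle A'$. We claim that $A\triangle\{i,j\}\in\mathcal A$ for some $j\in A\triangle A'$, possibly $j=i$.

Suppose $i\in\{p,q\}$. The choice $j=i$ works unless $A=\tau\cup\{i\}$. In that case $i\notin A'$. If $\tau\subseteq A'$, then $A'$ contains the other element of $\{p,q\}$, and we take it as $j$. Otherwise take $j\in\tau\setminus A'$.

Suppose $i\in\tau$. If $\tau\subseteq A$, take $j=i$. Otherwise $|A\cap\tau|$ is even. If $A\triangle A'$ contains another element of $\tau$, take it as $j$, which preserves parity. If it does not, then $|A'\cap\tau|$ is odd. So $\tau\subseteq A'$, $A\cap\tau=\tau\setminus\{i\}$, and $A'$ meets $\{p,q\}$. Take $j=i$ if $A$ meets $\{p,q\}$, and take $j\in A'\cap\{p,q\}$ otherwise.

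**Step 2: A common maximizer.** Fix $x,y$. Let $v=\chi(x\sqcap y)$ and $v'=\chi(x\sqcup y)$ coordinatewise, and write $v(A)=\sum_{j\in A}v_j$. Note that $v'_j=v_j$ whenever $v_j\ne0$.

Choose $A\in\mathcal A$ maximizing $v'$ and $A'\in\mathcal A$ maximizing $v$, with $|A\triangle A'|$ as small as possible. Suppose $v(A)<v(A')$. Then flipping some $i\in A\triangle A'$ raises $v(A)$ by one, and so also raises $v'(A)$ by one. Take $j$ from Step 1. Since $|v'_j|\le1$, the set $A\triangle\{i,j\}$ also maximizes $v'$. It is closer to $A'$, a contradiction. Hence $A$ maximizes both $v$ and $v'$.

**Step 3: The inequality.** In each coordinate, $v_j+v'_j\le\chi(x_j)+\chi(y_j)$. Equality holds when $x_j=y_j$ or one of them is zero. For distinct nonzero labels, the left side is zero and the right side is nonnegative. Summing over $j\in A$ gives
$$g(x\sqcap y)+g(x\sqcup y)=v(A)+v'(A)\le g(x)+g(y).\qquad∎$$

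### E.2 The Instances

In each case $N\ge cn$. The assumption $\epsilon\ge n^{-1/2}$ then makes the bound in Lemma 4 at least $cn/\epsilon^2$. Unused coordinates play no role.

**Subadditive sums.** Take $N=\lfloor n/2\rfloor$. The functions $h_{pq}$ are monotone subadditive, so Lemma 4 with $b=0$ completes the proof of Corollary 1.

**Monotone $k$-submodular sums.** With the same $N$, write $x^a=\{j:x_j=a\}$. Take the terms $x\mapsto h_{pq}(x^a)$ for all $a\in[k]$, $p\in V$ and $q\in V'$. They are monotone and $k$-submodular, because $h_{pq}$ is monotone submodular and
$$(x\sqcap y)^a=x^a\cap y^a,\qquad(x\sqcup y)^a\subseteq x^a\cup y^a.$$
On $\{0,a\}^n$, all terms with another label vanish. Lemma 4 applies separately to each $a$ and forces $ckn/\epsilon^2$ terms in total.

**General $k$-submodular sums.** Take $N=\lfloor n/5\rfloor$. Use the $2N$ coordinates $V\cup V'$ and $3N$ switch coordinates indexed by $\mathbb Z_N\times[3]$. The $N^2$ triples
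$$\{(u,1),\,(v,2),\,(u+v,3)\},\qquad u,v\in\mathbb Z_N,$$
pairwise share at most one coordinate. Let $F$ be the sum of $g_{\tau,p,q}$ over these triples $\tau$ and all $p\in V$, $q\in V'$. By Lemma 5, its terms are nonnegative and $k$-submodular.

Fix a triple $\tau$ and a set $S\subseteq V\cup V'$. Let $x$ have label $2$ on $\tau$, label $0$ on $S$, and label $1$ everywhere else. Then
$$g_{\tau,p,q}(x)=\max\big\{2,\ 3+\max\{\chi(x_p),\chi(x_q)\}\big\}=2+h_{pq}(S).$$

Now consider a triple $\tau'\ne\tau$. At most one of its coordinates has $\chi(x_j)=1$, and the others have $\chi(x_j)=-1$. Every set in its family $\mathcal A$ contains zero, two or three elements of $\tau'$, and $\chi(x_p),\chi(x_q)\le0$. Hence $g_{\tau',p,q}(x)=0$.

An $\epsilon$-sparsifier of $F$ must therefore restrict, for each $\tau$, to an $\epsilon$-sparsifier of the functions $2+h_{pq}$. By Lemma 4, it keeps at least $cn/\epsilon^2$ terms for each of the $N^2$ triples. Its size is at least $cn^3/\epsilon^2$, which completes the proof of Theorem 3. ∎
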